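# Efficient Strategic Apple Tasting with Adversarial Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic apple tasting, agents manipulate their features in order to be accepted, and the learner sees an outcome only after accepting. For adversarially chosen agents in $d$ dimensions, the best known strategic regret is $\tilde O(T^{(d+1)/(d+2)})$, and attaining it takes time exponential in $d$. We give an algorithm with regret $O(d\sqrt T\log T)$ and $O(d^2)$ operations per round. It treats rewards and true features as arriving through two opposite feedback graphs, and runs a regression that never needs them together. A variant attains $\tilde O(d\sqrt T)$ without knowing the manipulation budget. If manipulating agents may choose any successful report, we show that this rate is optimal up to logarithmic factors among learners that publish linear classifiers.

## 1 Introduction

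We ask how fast a decision maker can learn when manipulation corrupts the records that have outcomes. A lender observes repayment only for approved applicants, which is the apple tasting feedback of Helmbold et al. (2000). Applicants who know the approval rule adjust their features to pass it (Hardt et al., 2016). An approved applicant therefore supplies an outcome with unreliable features, and a rejected applicant supplies reliable features with no outcome.

Harris, Podimata and Wu (2023) formalized this as *strategic apple tasting*, with rewards linear in the true features and a manipulation budget $\delta$. For i.i.d. agents whose density is bounded below, they obtain regret
$$\tilde O\big(\min\{d^{5/2}(1-\delta)^{-d/2}\sqrt T,\ dT^{2/3}\}\big).$$
Their estimator keeps only accepted agents who provably did not manipulate, and such agents can be exponentially rare. For agents chosen by an oblivious adversary, they run Exp3 over a grid of classifiers and obtain $\tilde O(T^{(d+1)/(d+2)})$ in exponential time.

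Whether $\mathrm{poly}(d)\sqrt T$ regret is possible was left open, even for i.i.d. agents and unlimited computation. We answer this question using an idea from the work of Zhang et al. (2023) on contextual bandits with feedback graphs. They charge each round's regret to the squared error that the graph lets the learner estimate. On a strongly observable graph, the inverse observation probability $1/W$ enters their analysis multiplied by the variance $p(1-p)$ of the decision, and this product is small even when $W$ is tiny. We apply this cancellation to a graph that governs the observation of the *context*.

**Contributions.** We propose $\mathsf{SplitLS}$ (Algorithm 1), which has regret $O(d\sqrt T\log T)$ against an adaptive adversary (Corollary 3.3). The bound does not depend on $\delta$, requires no diversity among agents, and needs only a second moment of the noise. The algorithm never reads the report of an accepted agent, and each round costs $O(d^2)$ operations. We then remove the assumption, made by Harris et al., that $\delta$ is known (Theorem 3.4). Finally, we prove an $\Omega(d\sqrt T)$ lower bound for agents who may break ties freely among successful reports (Theorem 3.5). For agents who always move as little as possible, our upper and lower bounds differ by $\sqrt d$ and a logarithm. Section 4 covers bandit feedback, other manipulation sets, and audits.

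## 2 Problem Setting and Preliminary

There are $T\ge2$ rounds. In round $t$, an adversary who knows all earlier rounds picks a hidden context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. The learner then draws and publishes a linear classifier $\pi_t(z)=\mathbb 1\{\langle\beta_t,z\rangle\ge c_t\}$. The agent sees $\pi_t$, submits a report $x_t'$ with $\|x_t'-x_t\|\le\delta$, and receives the decision $a_t=\pi_t(x_t')$.

Acceptance ($a_t=1$) yields the observed reward $\langle\vartheta,x_t\rangle+\varepsilon_t$. Here $\vartheta$ is unknown with $\|\vartheta\|\le1$, and the noise has conditional mean zero and conditional variance at most one. Rejection yields a known reward $r_0\in[-1,1]$.

**Agents.** An agent moves exactly when moving can turn rejection into acceptance. A *lazy* agent then reports the nearest accepted point, as in Harris et al. (2023). A *free* agent may report any accepted point within its budget. Lazy agents are a special case of free agents.

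In both cases a rejected agent reports $x_t$. Our upper bound allows this report to reach the learner only with a known probability $q\in(0,1]$, decided by an independent coin. The standard model has $q=1$. Let $O_t$ be the indicator that agent $t$ is rejected and its report reaches the learner.

**Other Notations.** Put $n=d+1$, $u_t=(x_t,1)/\sqrt2$, and
$$\Lambda=1+\log T,\qquad D=n\Lambda+1/q.$$
We write $\|z\|_M^2=z^\top Mz$ and $z_+=\max\{z,0\}$. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on earlier rounds and on $x_t$.

**Realizability.** The analysis uses only the following property of an observed, normalized reward $y_t$.

**Assumption 1.** *There is $\theta\in\mathbb R^n$ with $\|\theta\|\le1$ such that the following holds for $f_t=\langle\theta,u_t\rangle$. Given earlier rounds, $x_t$, and the random draws that determine $\pi_t$, the variable $y_t$ has mean $\nu_t+a_tf_t$ and second moment at most $1$. The number $\nu_t$ depends only on earlier rounds and $x_t$.*

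In the model above, take $y_t$ to be one third of the realized reward, $\theta=\frac{\sqrt2}{3}(\vartheta,-r_0)$ and $\nu_t=r_0/3$.

**Regret.** The benchmark knows $\theta$ and sees the true contexts:
$$\mathbf{Reg}=\sum_{t=1}^T\big((f_t)_+-a_tf_t\big).$$
In expectation, this is one third of the *strategic regret* of Harris et al. That notion upper bounds the Stackelberg regret, whose benchmark is a fixed classifier facing manipulation.

## 3 Algorithms and Regret Bounds

We first derive the algorithm and then state its guarantees.

### 3.1 Algorithm via Two Feedback Graphs

Following Harris et al., we offset manipulation by shifting the boundary. For $w=(\beta,\beta_0)\in\mathbb R^n$, let
$$\pi_w(z)=\mathbb 1\{\langle\beta,z\rangle+\beta_0\ge\delta\|\beta\|\}.\tag{1}$$
An agent can raise its score by exactly $\delta\|\beta\|$, so publishing $\pi_w$ results in $a_t=\mathbb 1\{\langle w,u_t\rangle\ge0\}$.

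The difficulty is estimation. With rows indexed by (accept, reject), rewards and contexts are revealed by the graphs
$$G_{\rm reward}=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad G_{\rm context}=\begin{bmatrix}0&0\\q&q\end{bmatrix}.$$
Each is an apple tasting graph, but neither action reveals both, so there is no example to pass to a regression oracle. Accepting everyone in some rounds would create examples, but this usual form of forced exploration leads to a $T^{2/3}$ rate.

Weighted least squares needs only the two sums $\sum_t\omega_tf_tu_t$ and $\sum_t\omega_tu_tu_t^\top$. We estimate one from each graph.

- For the first sum, we perturb the published vector and multiply the reward by the perturbation. The expectation of this product is proportional to $f_tu_t$, although $u_t$ is unseen.
- For the second sum, we importance-weight the rejected contexts.

The perturbation must provide enough exploration for every possible context. It must also make both estimates have the same weight $\omega_t$ and small variance. A Student distribution with two degrees of freedom does this, after a mild truncation.

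---

**Algorithm 1** $\mathsf{SplitLS}$

Input: step size $\eta\in(0,q]$. Set $V_1=I$ and $b_1=0$.

For $t=1,\dots,T$:

1. Let $\mu_t=V_t^{-1}b_t$, and let $V_t=L_tL_t^\top$ be the Cholesky factorization.
2. Independently draw $\xi_t\sim\mathcal N(0,I_n)$ and an exponential variable $\chi_t$ with mean $2$. Put $\zeta_t=\xi_t/\sqrt{\chi_t}$ and $\bar\zeta_t=\zeta_t\mathbb 1\{\chi_t\ge1/T\}$.
3. Publish $\pi_{w_t}$ for $w_t=\mu_t+L_t^{-\top}\zeta_t$.
4. Observe $y_t$ and set $b_{t+1}=b_t+\eta\,y_tL_t\bar\zeta_t$.
5. Set $V_{t+1}=V_t+\eta\,\hat\omega_tu_tu_t^\top$, where $\hat\omega_t=O_t\,\omega_t/W_t$ and $\omega_t,W_t$ are given by Eq. (2).

---

The following quantities are defined in every round, but the algorithm computes them only when $O_t=1$:
$$\begin{gathered}
s_t=\langle\mu_t,u_t\rangle,\qquad \sigma_t=\|u_t\|_{V_t^{-1}},\qquad R_t=\sqrt{s_t^2+\sigma_t^2},\\
\omega_t=\frac1{2R_t},\qquad p_t=\frac12+\frac{s_t}{2R_t},\qquad W_t=q(1-p_t).
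\end{gathered}\tag{2}$$
Since $u_t\neq0$, we have $\sigma_t>0$ and $W_t>0$.

**Lemma 3.1.** *In every round:*

1. *$\mathbb P_t(a_t=1)=p_t$, $\ \mathbb P_t(O_t=1)=W_t$, and $\mathbb E_t[a_tL_t\zeta_t]=\omega_tu_t$.*
2. *$\omega_t^2\sigma_t^2=p_t(1-p_t)\le W_t/q$.*
3. *$\displaystyle\sup_{f\in\mathbb R}\Big\{f_+-p_tf-\frac{\omega_t}2(s_t-f)^2\Big\}\le\frac{\omega_t}2\sigma_t^2$.*

Part 1 matches the weights of the two estimates. Part 2 is the strong observability cancellation, applied to $G_{\rm context}$. Part 3 plays the role of the relaxed decision-estimation coefficient bound of Zhang et al. (2023), and it holds although $w_t$ is drawn without seeing $u_t$. The proof is in Appendix A.1.

### 3.2 Regret Bounds

#### 3.2.1 Known Manipulation Budget

**Theorem 3.2.** *Under Assumption 1 and with free agents, Algorithm 1 with $\eta=\min\{q,\sqrt{n\Lambda/(DT)}\}$ guarantees*
$$\mathbb E[\mathbf{Reg}]\le O\Big(d\sqrt T\log T+\sqrt{dT\log(T)/q}\Big).$$

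Appendix A.2 contains the proof. Taking $q=1$ answers the question from the introduction.

**Corollary 3.3.** *Strategic apple tasting with adaptively chosen agents, lazy or free, admits expected strategic regret $O(d\sqrt T\log T)$ for every known $\delta$.*

#### 3.2.2 Unknown Manipulation Budget

A rejected agent certifies that $\delta$ is smaller than its distance to the acceptance region. A short calibration phase turns these certificates into an estimate of $\delta$ that is accurate enough for Algorithm 1.

**Theorem 3.4.** *Let $d\ge2$ and $q=1$, and suppose the common budget $\delta\in[0,1]$ is unknown. Under Assumption 1 and with free agents, a variant of Algorithm 1 guarantees*
$$\mathbb E[\mathbf{Reg}]\le O\big((d+\log T)\sqrt T\log T\big).$$

The variant and its analysis appear in Appendix A.3.

#### 3.2.3 Lower Bound

**Theorem 3.5.** *Let $d\ge3$, $\delta\in(0,1]$, $q=1$ and $T\ge d^6/\delta^2$. For every learner that publishes linear classifiers, there is an instance with i.i.d. contexts and free agents on which $\mathbb E[\mathbf{Reg}]=\Omega(d\sqrt T)$. This holds even if the learner knows $\delta$, the context distribution and the tie-breaking rule. With lazy agents, the lower bound $\Omega(\sqrt{dT})$ holds.*

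The proof is in Appendix A.4. For truthful agents and bounded rewards, the apple tasting result of Zhang et al. (2023) with a linear regression oracle gives $\tilde O(\sqrt{dT})$. Manipulation by free agents therefore costs a factor $\tilde\Theta(\sqrt d)$.

### 3.3 Implementation

It suffices to store $L_t$ and $b_t$. Steps 1–4 take a constant number of triangular solves and matrix-vector products. Step 5 is a rank-one Cholesky update with the nonnegative weight $\eta\hat\omega_t=\eta O_t/(q(R_t-s_t))$. A round therefore costs $O(d^2)$ operations. The variant in Theorem 3.4 adds one minimization of a convex quadratic over the unit ball per round.

## 4 Examples with Other Feedback and Agent Models

Theorem 3.2 uses three facts: Assumption 1, the identity $a_t=\mathbb 1\{\langle w_t,u_t\rangle\ge0\}$, and access to $u_t$ when $O_t=1$. It therefore applies to each of the following models.

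**Bandit Feedback.** Suppose rejection yields $\langle\vartheta_0,x_t\rangle+\varepsilon_t$ for a second unknown vector with $\|\vartheta_0\|\le1$. Assumption 1 holds with $\theta=\frac{\sqrt2}3(\vartheta-\vartheta_0,0)$ and $\nu_t=\langle\vartheta_0,x_t\rangle/3$. The algorithm is unchanged.

**General Manipulation Sets.** Suppose reports lie in $x_t+\mathcal M$ for a known compact set $\mathcal M$ containing $0$. Replace $\delta\|\beta\|$ in Eq. (1) by $\max_{v\in\mathcal M}\langle\beta,v\rangle$. This covers any norm, immutable coordinates, and features that can move in only one direction.

**Audits.** Suppose every agent obtains acceptance whenever it can, but no report is trustworthy, even after rejection. The learner can audit a rejected agent to obtain its true context. Auditing each rejected agent with probability $q=1/d$ already gives regret $O(d\sqrt T\log T)$.

## 5 Related Work

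The closest work is Harris et al. (2023), from which we take the model, the benchmark and the shifted classifier. Most other work on online strategic classification reveals the label in every round (Dong et al., 2018; Chen et al., 2020; Ahmadi et al., 2021). Ahmadi et al. also shift the boundary, and they handle unknown costs for separable data. Hutton et al. (2026) obtain $\sqrt T$ agnostic regret for finite classes with observed labels. They too use the information in an unmoved report and a shift of the loss that cancels in comparisons. Harris et al. (2022) introduced published rules as instrumental variables, in a model where agents change their outcomes causally.

Feedback graphs are due to Mannor and Shamir (2011), and strong observability to Alon et al. (2015). Zhang et al. (2023) combined them with the regression reductions of Foster and Rakhlin (2020) and Foster et al. (2021). Their algorithm sees the true context before acting.

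Several components of our estimator have precedents:

- Multiplying a reward by a perturbation is the one-point gradient estimate (Flaxman et al., 2005).
- Removing $\nu_t$ by centering is standard in semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018), where features are observed.
- The sampling rule resembles linear Thompson sampling (Agrawal and Goyal, 2013). Wei (2026) uses multivariate Student perturbations with two degrees of freedom for adversarial linear bandits.
- Weighting by inverse uncertainty appears in corruption-robust and private bandits (He et al., 2022; Chen et al., 2025).
- Our potential follows analyses of online Newton methods (Hazan et al., 2007; Lattimore and György, 2023).

The lower bound forces the problem to behave like a linear bandit on a ball (Rusmevichientong and Tsitsiklis, 2010). The $\sqrt{dT}$ bound for lazy agents is the usual non-strategic rate (Chu et al., 2011).

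## 6 Discussion

We have shown that strategic apple tasting admits an efficient algorithm with $\tilde O(d\sqrt T)$ regret for adversarial agents, and that this rate is tight for free agents and linear classifiers.

We have not determined the exact dependence on $d$ for lazy agents, which lies between $\sqrt d$ and $d$. A lazy report reveals the context up to one coordinate, and our algorithm discards this information. The lower bound also leaves room for nonlinear classifiers that prevent agents from submitting identical reports. Finally, splitting the regression across two graphs relies on linearity, and we do not know an analogue for general reward classes.

## A Omitted Details in Section 3

Within a single round we drop the index $t$ and mark next-round quantities with a subscript $+$. Note that $\|u\|\le1$ and $|f|\le1$.

### A.1 Proof of Lemma 3.1

Let $v=L^{-1}u/\sigma$, which is a unit vector, and let $Z=\langle\zeta,v\rangle$. Then $a=\mathbb 1\{s+\sigma Z\ge0\}$. The variable $\sqrt2Z$ has Student's distribution with two degrees of freedom, so $Z$ has density $\frac12(1+z^2)^{-3/2}$. Integrating over $z\ge-s/\sigma$ gives
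$$\mathbb P_t(a=1)=\frac12+\frac{s}{2R}=p,\qquad \mathbb E_t[aZ]=\frac{\sigma}{2R}=\omega\sigma.$$
In particular, $\mathbb P_t(O=1)=q(1-p)=W$.

The vector $\zeta$ is integrable. Negating the part of $\xi$ orthogonal to $v$ preserves the law of $(\xi,\chi)$ and leaves $a$ unchanged. Hence $\mathbb E_t[a\zeta]=\omega\sigma v=\omega L^{-1}u$, which proves part 1.

For part 2, we have $p(1-p)=\frac14(1-s^2/R^2)=\omega^2\sigma^2$ and $p(1-p)\le1-p=W/q$.

For part 3, the inequality $2|f|R\le f^2+R^2$ gives
$$f_+-pf=\omega\,(|f|R-fs)\le\frac\omega2\,(f^2+R^2-2fs)=\frac\omega2\big(\sigma^2+(s-f)^2\big).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

Define the prediction error, the conditional expected regret, and a damped weight:
$$\Delta_t=s_t-f_t,\qquad\rho_t=(f_t)_+-p_tf_t,\qquad\kappa_t=\frac{\omega_t}{1+\eta\omega_t\sigma_t^2/W_t}.$$
Also put $\gamma_t=\eta\hat\omega_t/(1+\eta\hat\omega_t\sigma_t^2)$. The variable $\hat\omega_t$ equals $\omega_t/W_t$ with probability $W_t$ and is zero otherwise. Therefore
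$$\mathbb E_t[\hat\omega_t]=\omega_t,\qquad \mathbb E_t[\gamma_t]=\eta\kappa_t,\qquad 0\le\gamma_t\sigma_t^2\le1.\tag{3}$$

We first bound the regret by two weighted sums, and then bound each sum.

**Lemma A.1.** *If $\eta\le q$, then $\rho_t\le17\kappa_t(\sigma_t^2+\Delta_t^2)$.*

*Proof.* Let $H=\sigma^2+\Delta^2$. Part 3 of Lemma 3.1 gives $\rho\le\omega H/2=H/(4R)$. Part 2 gives $\sigma^2/W\le4R^2/q$. Hence
$$\frac\rho\kappa=\frac\rho\omega+\frac{\eta\rho\sigma^2}W\le\frac H2+4\rho R^2.$$
If $R\le2$, then $\rho R^2\le HR/4\le H/2$. If $R>2$, the triangle inequality in the plane gives $\sqrt H\ge R-|f|\ge R/2$. Together with $\rho\le|f|\le1$, this yields $\rho R^2\le4H$. In both cases $\rho/\kappa\le17H$. $\blacksquare$

**Lemma A.2.** *If $\eta\le1$, then $\mathbb E\sum_t\kappa_t\sigma_t^2\le2n\Lambda/\eta$.*

*Proof.* Using $\log(1+z)\ge z/(1+z)$,
$$\log\det V_+-\log\det V=\log(1+\eta\hat\omega\sigma^2)\ge\gamma\sigma^2.$$
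By Eq. (3), it follows that $\eta\,\mathbb E\sum_t\kappa_t\sigma_t^2\le\mathbb E\log\det V_{T+1}$.

Next, $\omega\le1/(2\sigma)$ and $\sigma\ge\|u\|/\sqrt{\operatorname{tr}V}$. Thus
$$\mathbb E_t[\operatorname{tr}V_+]=\operatorname{tr}V+\eta\omega\|u\|^2\le\operatorname{tr}V+\frac\eta2\sqrt{\operatorname{tr}V}\le\Big(\sqrt{\operatorname{tr}V}+\frac\eta4\Big)^2.$$
Jensen's inequality and induction give $\mathbb E\sqrt{\operatorname{tr}V_{T+1}}\le\sqrt n+\eta T/4$. Since $\log\det V\le2n\log\sqrt{\operatorname{tr}V/n}$, a second use of Jensen's inequality gives
$$\mathbb E\log\det V_{T+1}\le2n\log(1+T/4)\le2n\Lambda.\qquad\blacksquare$$

**Lemma A.3.** *$\mathbb E\sum_t\kappa_t\Delta_t^2\le6/\eta+28\eta DT$.*

*Proof.* Define
$$S_t=b_t-V_t\theta,\qquad\Psi_t=\|S_t\|^2_{V_t^{-1}}=\|\mu_t-\theta\|_{V_t}^2.$$
Then $\Psi_1\le1$ and $u^\top V^{-1}S=\Delta$. The updates give
$$S_+=S+\eta N,\qquad N=yL\bar\zeta-\hat\omega fu.$$

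*Mean of $N$.* Since $\mathbb E_t\bar\zeta=0$, Assumption 1 gives $\mathbb E_t[y\bar\zeta]=f\,\mathbb E_t[a\bar\zeta]$. By part 1 of Lemma 3.1 and Eq. (3),
$$\mathbb E_tN=-fL\,\mathbb E_t\big[a\zeta\,\mathbb 1\{\chi<1/T\}\big].$$
The symmetry used in Appendix A.1 shows that the last expectation is parallel to $v$. We also have $\|Lz\|_{V^{-1}}=\|z\|$ for all $z$, and the density of $\chi$ is at most $1/2$. Therefore
$$\|\mathbb E_tN\|_{V^{-1}}\le\mathbb E_t|\langle\xi,v\rangle|\int_0^{1/T}\frac{dz}{2\sqrt z}\le\frac1{\sqrt T}.\tag{4}$$

*Second moment of $N$.* We have
$$\mathbb E\|\bar\zeta\|^2\le n\Big(\int_{1/T}^1\frac{dz}{2z}+1\Big)\le n\Lambda.$$
Assumption 1 and part 2 of Lemma 3.1 then give
$$\mathbb E_t\|N\|_{V^{-1}}^2\le2\,\mathbb E_t\big[y^2\|\bar\zeta\|^2\big]+\frac{2\omega^2\sigma^2}W\le2D.\tag{5}$$

*One step of the potential.* By the Sherman–Morrison formula, $V_+^{-1}=V^{-1}-\gamma V^{-1}uu^\top V^{-1}$. Writing $z=\eta u^\top V^{-1}N$, we obtain
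$$\Psi_+=\|S+\eta N\|_{V^{-1}}^2-\gamma(\Delta+z)^2.$$
We have $(\Delta+z)^2\ge\Delta^2/2-z^2$. By Cauchy–Schwarz and Eq. (3), we also have $\gamma z^2\le\eta^2\|N\|_{V^{-1}}^2$. Taking expectations and using Eq. (5),
$$\mathbb E_t\Psi_+\le\Psi+2\eta\sqrt\Psi\,\|\mathbb E_tN\|_{V^{-1}}+4\eta^2D-\frac\eta2\kappa\Delta^2.\tag{6}$$
By Eq. (4), the second term on the right is at most $\Psi/T+\eta^2$. Hence
$$\mathbb E_t\Psi_{t+1}\le\Big(1+\frac1T\Big)\Psi_t+5\eta^2D-\frac\eta2\kappa_t\Delta_t^2.$$
By induction, all terms here have finite expectation. Multiply by $(1+1/T)^{-t}\in[1/e,1]$, take expectations, and sum over $t$. The potentials telescope, leaving
$$\frac{\eta}{2e}\,\mathbb E\sum_t\kappa_t\Delta_t^2\le1+5\eta^2DT.\qquad\blacksquare$$

**Proof of Theorem 3.2.** The three lemmas give
$$\mathbb E[\mathbf{Reg}]=\mathbb E\sum_t\rho_t\le17\Big(\frac{2n\Lambda+6}\eta+28\eta DT\Big)=O\Big(\sqrt{n\Lambda DT}+\frac{n\Lambda}q\Big).$$
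Since also $\mathbf{Reg}\le T$, the last term can be replaced by $\min\{T,n\Lambda/q\}\le\sqrt{n\Lambda T/q}$. Finally,
$$\sqrt{n\Lambda DT}\le n\Lambda\sqrt T+\sqrt{n\Lambda T/q}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.4

**Calibration.** Let $g=1/(n\sqrt T)$ and $T_0=\lceil4\Lambda/g\rceil$. If $T_0\ge T$, the theorem is trivial. Otherwise, in each of the first $T_0$ rounds, publish $\mathbb 1\{z_1\ge c_t\}$ with $c_t$ uniform on $[-1,3]$. The agent is rejected exactly when $c_t-x_{t,1}>\delta$, and the learner then observes this difference. Let $\hat\delta$ be the minimum of $1$ and all observed differences. Then $\hat\delta\ge\delta$.

Whatever $x_t$ is, the difference falls in $(\delta,\delta+g]$ with conditional probability $g/4$. Hence
$$\mathbb P(\hat\delta>\delta+g)\le e^{-T_0g/4}\le1/T.$$
The calibration rounds and this failure event together contribute $O(n\Lambda\sqrt T)$ to the expected regret. From now on, condition on a calibration with $\hat\delta\le\delta+g$.

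**The variant.** In the remaining rounds, run Algorithm 1 with $\hat\delta$ in Eq. (1) and the step size of Theorem 3.2. Since $q=1$, we have $\eta=\Theta(T^{-1/2})$ and $\eta\le T^{-1/2}$. Let $h_t=\mathbb 1\{\langle w_t,u_t\rangle\ge0\}$ be the intended decision. Because $\hat\delta\ge\delta$, we have $a_t\le h_t$. Make two changes.

1. Use $O_t=1-h_t$. The learner can compute this, since acceptance implies $h_t=1$ and rejection reveals $u_t$.
2. After each update, replace $\mu_{t+1}$ by its projection onto the unit ball in the norm $\|\cdot\|_{V_{t+1}}$, and reset $b_{t+1}=V_{t+1}\mu_{t+1}$. Since $\|\theta\|\le1$, this cannot increase $\Psi_{t+1}$.

Lemma 3.1 now holds with $h_t$ in place of $a_t$. Lemmas A.1 and A.2 and Eqs. (5) and (6) remain valid. Let $M=\{a\ne h\}$. The conditional expected regret of a round becomes $\rho+f\,\mathbb P_t(M)$, and $\mathbb E_tN$ acquires the extra term $-fL\,\mathbb E_t[\bar\zeta\mathbb 1_M]$. We bound both effects.

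**Probability of a mismatch.** Put $\ell=\|\zeta\|$. Since $\|\mu\|\le1$ and $V\succeq I$, we have $\|w\|\le1+\ell$. So $M$ implies
$$\sigma Z\in[-s,-s+\epsilon],\qquad\text{where }\epsilon=g(1+\ell).$$
Condition on $(\chi,\ell)$, under which the direction of $\zeta$ is uniform. By Lemma B.1, the density of $\sigma Z$ at $z$ is at most $\min\{\sqrt n/(\sigma\ell),\,1/(2|z|)\}$. Consequently
$$\sigma\,\mathbb P_t(M\mid\chi,\ell)\le\epsilon\sqrt n/\ell,\qquad|s|\,\mathbb P_t(M\mid\chi,\ell)\le2\epsilon.$$
The second bound is trivial when $|s|\le2\epsilon$. Otherwise it holds because $|z|\ge|s|/2$ throughout the interval.

Since $|f|\le|s|+|\Delta|\le|s|+\sigma\sqrt\Psi$, we get
$$|f|\,\mathbb P_t(M\mid\chi,\ell)\le g(1+\ell)\big(2+\sqrt{n\Psi}/\ell\big).$$
We have $\mathbb E\ell=O(\sqrt n)$, $\|\bar\zeta\|\in\{0,\ell\}$ and $\mathbb E\|\bar\zeta\|^2\le n\Lambda$. Also $\mathbb E[\ell^{-2}]=2/(n-2)\le2$. Integrating the last display, first as it stands and then against $\|\bar\zeta\|$, gives
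$$|f|\,\mathbb P_t(M)=O\big(g\sqrt n\,(1+\sqrt\Psi)\big),\qquad|f|\,\mathbb E_t\big[\|\bar\zeta\|\mathbb 1_M\big]=O\big(gn(\Lambda+\sqrt\Psi)\big).\tag{7}$$

**Regret.** By Eqs. (4) and (7), there is a universal constant $C$ such that $\|\mathbb E_tN\|_{V^{-1}}\le C(\Lambda+\sqrt\Psi)/\sqrt T$. Substituting into Eq. (6) and using $\eta\le T^{-1/2}$,
$$\mathbb E_t\Psi_+\le\Big(1+\frac{3C}T\Big)\Psi+\frac{C\Lambda^2+4D}T-\frac\eta2\kappa\Delta^2.$$
Telescoping as in Lemma A.3 shows that $\max_t\mathbb E\Psi_t$ and $\eta\,\mathbb E\sum_t\kappa_t\Delta_t^2$ are both $O(n\Lambda+\Lambda^2)$. Lemmas A.1 and A.2 then give
$$\mathbb E\sum_t\rho_t=O\big((n\Lambda+\Lambda^2)\sqrt T\big).$$
By Eq. (7), mismatches add $O\big(\sqrt{T/n}\,\sqrt{n\Lambda+\Lambda^2}\big)$, which is of lower order. $\blacksquare$

### A.4 Proof of Theorem 3.5

We work with unnormalized rewards, which multiplies the regret by $3$.

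**Instances.** Let $r_0=0$ and $\tau=d^{3/2}/(6\sqrt T)$. The assumption on $T$ gives $\tau\le\delta/2$ and $\tau\sqrt d/\delta\le1/d$. For $v=(v_2,\dots,v_d)\in\{\pm1\}^{d-1}$, let
$$\vartheta_v=\Big(\frac12,\ \frac{v}{2\sqrt{d-1}}\Big),\qquad\text{so that }\|\vartheta_v\|=1/\sqrt2.$$
With probability $1/2$ the context is $x^-=-\frac\delta2e_1$. Otherwise it is drawn from the uniform distribution $Q$ on the sphere of radius $\tau$ about the origin. Acceptance yields a reward in $\{\pm1\}$ with mean $\langle\vartheta_v,x_t\rangle$.

Write each classifier as $\mathbb 1\{\langle\beta,z\rangle\ge c\}$ with $\|\beta\|=1$. Constant classifiers correspond to large $|c|$. An agent that moves reports the point $c\beta$ if it is within budget, and otherwise behaves lazily.

Call a round *loose* if $c\le\tau$ and *tight* otherwise. In a loose round, $x^-$ is accepted if it arrives, because $\langle\beta,x^-\rangle+\delta\ge\delta/2\ge c$. Its mean reward is $-\delta/4$, so the round has expected regret at least $\delta/8$. If for some $v$ the expected number of loose rounds exceeds $T/d$, the regret is at least $\delta T/(8d)\ge d\sqrt T/8$ and we are done. Assume this happens for no $v$.

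**Information.** In a tight round, no agent on the sphere is accepted without moving. Let $A$ be the set of points on the sphere that obtain acceptance, and let $P\subseteq A$ be those within distance $\delta$ of $c\beta$. All agents in $P$ submit the same report.

Give the learner the following observation $o_t$. It is a fixed symbol if the round is tight and $x_t\in P$, and it is $x_t$ in every other case. The pair $(\pi_t,o_t)$ determines the report and the decision, so this only helps the learner. Given $\pi_t$, the law of $o_t$ does not depend on $v$.

Let $m_t=\mathbb E[a_tx_t\mid\pi_t,o_t]$. Given the past and $(\pi_t,o_t)$, the reward after acceptance lies in $\{\pm1\}$ and has mean $\langle\vartheta_v,m_t\rangle\in[-\frac12,\frac12]$. Two such laws have relative entropy at most $4/3$ times the squared difference of their means. Let $v^i$ be $v$ with coordinate $i$ flipped, and let $\mathbb P_v$ be the law of the learner's observations. The chain rule gives
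$$\sum_{i=2}^d\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le\frac4{3(d-1)}\sum_{t=1}^T\mathbb E_v\sum_{i=2}^dm_{t,i}^2.\tag{8}$$

We bound the expectation of the inner sum given $\pi_t$. The context $x^-$ contributes nothing. A loose round contributes at most $\tau^2$. A tight round has two contributions.

- *Agents in $P$.* The set $P$ is a spherical cap with axis $\beta$, so its mean is parallel to $\beta$. Its contribution is at most
$$Q(P)\,\big(\mathbb E_Q[\langle\beta,x\rangle\mid P]\big)^2\le\mathbb E_Q\langle\beta,x\rangle^2=\tau^2/d.$$
- *Agents in $A\setminus P$.* Here $0<c-\langle\beta,x\rangle\le\delta$ and $\delta^2<\|x-c\beta\|^2\le\tau^2+(c-\langle\beta,x\rangle)^2$. So $\langle\beta,x\rangle$ lies in an interval of length $\delta-\sqrt{\delta^2-\tau^2}\le\tau^2/\delta$. Lemma B.1 gives $Q(A\setminus P)\le\tau\sqrt d/\delta\le1/d$, and the contribution is at most $\tau^2/d$.

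The sum over $t$ in Eq. (8) is therefore at most $3T\tau^2/d$. The average relative entropy over $i$ is at most
$$\frac{4T\tau^2}{d(d-1)^2}\le\frac{9T\tau^2}{d^3}=\frac14.$$
By the Pinsker and Jensen inequalities, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^i}$, averaged over $v$ and $i$, is at most $1/2$.

**Regret.** Let $\lambda=\mathbb E_Q(x_1)_+$. Lemma B.1 gives $\lambda\ge\tau/(4\sqrt d)$. In any round, let $A_t$ be the accepted part of the sphere, and write $\mathbb E_Q[x\mathbb 1_{A_t}]=\lambda\alpha_t$. The vector $\alpha_t$ is a function of $\pi_t$. It satisfies $\|\alpha_t\|\le1$, because $\mathbb E_Q[\langle z,x\rangle\mathbb 1_{A_t}]\le\lambda$ for every unit vector $z$.

Put $\bar\vartheta_v=\sqrt2\,\vartheta_v$, a unit vector. Counting only agents on the sphere, the expected regret of round $t$ given $\pi_t$ is at least
$$\frac{\lambda}{2\sqrt2}\big(1-\langle\bar\vartheta_v,\alpha_t\rangle\big)\ \ge\ \frac\lambda{4\sqrt2}\|\bar\vartheta_v-\alpha_t\|^2\ \ge\ \frac{\lambda}{8\sqrt2}\cdot\frac{|\{i\ge2:v_i\alpha_{t,i}\le0\}|}{d-1}.$$
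For each $i$,
$$\mathbb P_v(v_i\alpha_{t,i}\le0)+\mathbb P_{v^i}(-v_i\alpha_{t,i}\le0)\ge1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i}).$$
Thus, for uniformly random $v$, the expected fraction of indices with $v_i\alpha_{t,i}\le0$ is at least $1/4$. Some $v$ then has expected regret at least $T\lambda/(32\sqrt2)=\Omega(d\sqrt T)$.

**Lazy agents.** Use the same instances with $\tau=d/(6\sqrt T)$, and set $o_t=x_t$ in every round. The sum over $t$ in Eq. (8) is at most $T\tau^2$, whatever the number of loose rounds. The average relative entropy is at most $3T\tau^2/d^2\le1/4$. The regret calculation is unchanged and gives $\Omega(T\tau/\sqrt d)=\Omega(\sqrt{dT})$. $\blacksquare$

## B Auxiliary Lemmas

**Lemma B.1.** *Let $U$ be one coordinate of a uniformly random unit vector in $\mathbb R^k$, where $k\ge3$. Its density at $z$ is at most $\min\{\sqrt k,\,1/(2|z|)\}$, and $\mathbb E[U_+]\ge1/(4\sqrt k)$.*

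*Proof.* On $[-1,1]$ the density is
$$\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}(1-z^2)^{(k-3)/2},$$
and the leading constant is at most $\sqrt{k/(2\pi)}$. The density is symmetric and nonincreasing in $|z|$, so its value at $z$ is at most $1/(2|z|)$.

For the last claim, $\mathbb EU^2=1/k$ and $\mathbb EU^4\le3/k^2$. Hölder's inequality gives
$$\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac1{\sqrt{3k}},$$
and $\mathbb E[U_+]=\mathbb E|U|/2$. $\blacksquare$
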